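# A Square-integrability Criterion for Semi-uniform Input-to-state Stability under Strongly Monotone Lipschitz Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conservative systems on complex Hilbert spaces with a bounded collocated damping operator, assuming that linear damping gives a semi-uniformly stable semigroup $(T(t))_{t\ge0}$ with generator $A$. Suppose that the input operator is nonzero and maps into the domain of $(-A)^\beta$ for some $\beta>2$. We prove that the system is semi-uniformly input-to-state stable for every strongly monotone Lipschitz damping law if and only if $\|T(t)A^{-1}\|$ is square integrable. Under the same assumptions, all periodic bounded inputs give bounded solutions for all such laws if and only if the resolvent grows at most quadratically on the imaginary axis. For polynomially stable semigroups with parameter $\alpha<2$, the range condition $\beta>\alpha$ of the linear theory already yields polynomial input-to-state stability with the same parameter. When square integrability fails, an arbitrarily small perturbation of the linear damping law and an arbitrarily small input produce unbounded energy.

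## 1 Introduction

Consider the damped system
$$
\Sigma_g:\qquad \dot x(t)=A_0x(t)-Hg\big(H^*x(t)\big)+Bu(t),\quad t\ge0;\qquad x(0)=x_0\in X.
$$
Here $X$ and $Y$ are complex Hilbert spaces, $U$ is a complex Banach space, $A_0$ generates a contraction semigroup on $X$, $H\in\mathcal L(Y,X)$, and $B\in\mathcal L(U,X)$. The damping law $g$ belongs to the class $\mathcal G$ of maps $g:Y\to Y$ such that $g(0)=0$ and, for some $\ell,L>0$,
$$
\operatorname{Re}\langle g(y)-g(y'),y-y'\rangle\ge \ell\|y-y'\|^2,\qquad \|g(y)-g(y')\|\le L\|y-y'\|
$$
for all $y,y'\in Y$. We call the system *conservative* if $A_0$ is skew-adjoint.

The linear law $g=I$ leads to the contraction semigroup $(T(t))_{t\ge0}$ generated by $A:=A_0-HH^*$. We assume throughout that this semigroup is *semi-uniformly stable*, that is, $0\in\varrho(A)$ and
$$
r(t):=\|T(t)A^{-1}\|\to0\qquad\text{as }t\to\infty .
$$
It is *polynomially stable with parameter $\alpha>0$* if $r(t)=O(t^{-1/\alpha})$.

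Wakaiki [17] introduced semi-uniform and polynomial input-to-state stability (ISS) to describe the robustness of such systems against bounded inputs. He proved that a polynomially stable linear system with any parameter $\alpha$ is polynomially ISS if
$$
\operatorname{ran}(B)\subset D((-A)^\beta) \tag{1.1}
$$
for some $\beta>\alpha$. His nonlinear example places the same range condition on the nonlinear term. A damping term $Hg(H^*x)$ generally has no such smoothness. We ask when robustness against bounded inputs survives nonlinear damping.

For exponentially stable linear parts, the circle criterion answers this question [9, 10]. Marx [12] obtains semi-uniform ISS under saturated feedback, also assuming exponential stability of the linear closed loop. Without exponential stability, nonlinear damping has been studied in the absence of inputs; see [7] for strong stability and [14] for polynomial rates. Periodic forcing of weakly damped linear systems is treated in [8, 11, 13], where polynomial stability is shown to exclude resonance for smooth forcing. The paper [11] also covers certain nonlinear equations with small forcing.

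Our main result (Theorem 4.3) concerns conservative systems for which $B\ne0$ satisfies (1.1) with some $\beta>2$. It states that
$$
\Sigma_g\text{ is semi-uniformly ISS for every }g\in\mathcal G
\quad\Longleftrightarrow\quad
\int_0^\infty\|T(t)A^{-1}\|^2\,\mathrm dt<\infty .
$$
Thus the nonlinear problem has a threshold at $\alpha=2$, which the linear problem does not have.

Each implication holds in a stronger form. If $\alpha<2$ and $\beta>\alpha$, then every $\Sigma_g$ is polynomially ISS with parameter $\alpha$ and linear gains, whether or not it is conservative (Theorem 3.4). If the system is conservative and the integral diverges, then no smoothness of $B\ne0$ prevents unbounded solutions (Theorem 4.2). For periodic inputs, the integral condition is replaced by $\|R(is,A)\|=O(s^2)$ (Theorem 5.1).

The destabilizing laws in these general theorems use the complex structure of $Y$. For a partial differential equation, they need not act pointwise. Example 5.2 shows the phenomenon for a real scalar law: adding a saturating damper to a linearly damped string makes its response to a harmonic force unbounded.

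The threshold has a simple explanation. A Lipschitz map preserves one time derivative and in general no more, so it can turn a slow oscillation into a harmonic of frequency $s$ and amplitude $1/s$. The system can store this harmonic for a time of order $\|R(is,A)\|$, and so accumulates an energy of order $\|R(is,A)\|/s^2$. Square integrability of $r$ means that these energies are summable over dyadic frequency bands.

To justify this summation for a nonlinear equation, we apply the energy inequality to differences of time translates of a solution. This use of monotonicity underlies the Zames–Falb multipliers [18]; see also [12] for the propagation of time regularity through monotone feedback. We combine it with an exact decomposition of variance, which passes from one time scale to the next without losing a constant factor.

Section 2 collects preliminary estimates. Section 3 proves the sufficient condition, and Section 4 proves its necessity and determines growth rates. Section 5 deals with periodic inputs.

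**Notation.** We write $R(\lambda):=R(\lambda,A)=(\lambda I-A)^{-1}$ and $\|x\|_A:=\|x\|+\|Ax\|$. Inner products are linear in the first argument. The $L^2$- and $L^\infty$-norms in time are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual comparison classes. Unless stated otherwise, $C$ is a constant that may depend on the system but not on times, dyadic indices, initial states, or inputs. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$.

## 2 Basic facts on weakly damped systems

### 2.1 Decay rates and resolvent growth

For a bounded semigroup, semi-uniform stability is equivalent to $i\mathbb R\subset\varrho(A)$ [3, Theorem 1.1], and it implies strong stability. Hence
$$
M(s):=\max_{|\sigma|\le s}\|R(i\sigma)\|,\qquad s\ge0,
$$
is well defined. The function $r$ is nonincreasing. We use the following known results.

**Theorem 2.1.**

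1. *([2, Proposition 3.1]) If $r(t)=O(t^{-1/\alpha})$, then $\|T(t)(-A)^{-\sigma}\|=O(t^{-\sigma/\alpha})$ for every $\sigma>0$.*
2. *([15, Theorem 3.2]) Let $N\ge M$ be continuous and increasing. Suppose that for some $a,b>0$ we have $N(\lambda s)\ge b\lambda^aN(s)$ for all $\lambda,s\ge1$. Then $r(t)=O(1/N^{-1}(t))$. In particular, $M(s)=O(s^\alpha)$ implies $r(t)=O(t^{-1/\alpha})$ [4].*

**Lemma 2.2.** *If $\int_1^\infty M(s)s^{-3}\,\mathrm ds<\infty$, then $r\in L^2(\mathbb R_+)$.*

*Proof.* The assumption is equivalent to $\sum_k4^{-k}M(2^k)<\infty$. Theorem 2.1 applies to
$$
N(s):=(1+s)\max_{0\le\sigma\le s}\frac{M(\sigma)}{1+\sigma}.
$$
Since $N(2^k)\le C\sum_{j=0}^k2^{k-j}M(2^j)$, we also have $\sum_k4^{-k}N(2^k)<\infty$. Moreover, $r(t)\le C2^{-k}$ for $t\ge N(2^k)$. Therefore $\int_0^\infty r^2\le C+C\sum_k4^{-k}N(2^{k+1})<\infty$. ∎

### 2.2 Stability notions and energy estimates

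Since $g$ is globally Lipschitz, $\Sigma_g$ has a unique global mild solution $\phi(\cdot,x_0,u)$ for all $x_0\in X$ and $u\in L^\infty(\mathbb R_+,U)$.

**Definition 2.3** ([17]). The system $\Sigma_g$ is *semi-uniformly ISS* if there are $\kappa\in\mathcal{KL}$ and $\kappa_1,\kappa_2\in\mathcal K_\infty$ such that, for all $u\in L^\infty(\mathbb R_+,U)$ and $t\ge0$,
$$
\begin{aligned}
\|\phi(t,x_0,u)\|&\le\kappa_1(\|x_0\|)+\kappa_2(\|u\|_\infty)&&\forall x_0\in X,\\
\|\phi(t,x_0,u)\|&\le\kappa(\|x_0\|_A,t)+\kappa_2(\|u\|_\infty)&&\forall x_0\in D(A).
\end{aligned}
$$
It is *polynomially ISS with parameter $\alpha$* if, in addition, $\kappa(a,t)=O(t^{-1/\alpha})$ for each $a>0$.

All solutions below are mild solutions, and differential inequalities are meant in integrated form. Dissipativity of $A_0$ gives $\frac{\mathrm d}{\mathrm dt}\|w\|^2\le2\operatorname{Re}\langle w,d\rangle$ whenever $\dot w=A_0w+d$ with $d$ locally integrable. Hence every solution of $\dot w=Aw+Hq$ satisfies
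$$
\frac{\mathrm d}{\mathrm dt}\|w\|^2\le\|q\|^2-\|H^*w\|^2 . \tag{2.1}
$$
In particular,
$$
\int_0^\infty\|H^*T(t)\xi\|^2\,\mathrm dt\le\|\xi\|^2,\qquad
\Big\|\int_0^tT(s)Hq(s)\,\mathrm ds\Big\|^2\le\int_0^t\|q(s)\|^2\,\mathrm ds. \tag{2.2}
$$
The inequality $-\operatorname{Re}\langle A\xi,\xi\rangle\ge\|H^*\xi\|^2$ and its counterpart for $A^*$ also give
$$
\|H^*R(\lambda)H\|\le1,\qquad\|R(\lambda)H\|^2\le\|R(\lambda)\|\qquad(\operatorname{Re}\lambda\ge0). \tag{2.3}
$$

Put $f:=I-g$, so that $\Sigma_g$ reads $\dot x=Ax+Hf(H^*x)+Bu$, as in [14]. Let $x_u$ solve the linear equation $\dot x_u=Ax_u+Bu$, and set $p:=H^*x_u$. Then $z:=x-x_u$ satisfies
$$
\dot z=Az+Hv,\qquad v=f(H^*z+p). \tag{2.4}
$$
We will consider (2.4) for arbitrary continuous $p$.

**Lemma 2.4.** *Let $c:=\ell/(1+L)^2$. Any two solutions $(z_j,v_j,p_j)$, $j=1,2$, of (2.4) satisfy*
$$
\frac{\mathrm d}{\mathrm dt}\|z_1-z_2\|^2\le-c\|v_1-v_2\|^2+c^{-1}\|p_1-p_2\|^2 .
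$$

*Proof.* With $y_j:=H^*z_j+p_j$, we have $\dot z_j=A_0z_j+H(p_j-g(y_j))$. Denote differences between the two solutions by $\Delta$. The derivative is at most
$$
2\operatorname{Re}\langle\Delta y-\Delta p,\Delta p-\Delta g(y)\rangle
\le-2\ell\|\Delta y\|^2+2(1+L)\|\Delta y\|\|\Delta p\|
\le-\ell\|\Delta y\|^2+c^{-1}\|\Delta p\|^2 .
$$
Finally, $\|\Delta v\|\le(1+L)\|\Delta y\|$. ∎

In particular,
$$
\|\phi(t,x_0,u)-\phi(t,x_1,u)\|\le\|x_0-x_1\|. \tag{2.5}
$$

## 3 Polynomial input-to-state stability under nonlinear damping

We first bound solutions of (2.4) by the oscillation of $p$ on dyadic time scales. We then estimate this oscillation under the range condition and deduce polynomial ISS. In this section, $A_0$ need not be skew-adjoint.

### 3.1 An estimate over dyadic time scales

Fix an even probability density $\rho$ on $\mathbb R$ such that $\rho(\tau)\asymp(1+|\tau|)^{-4}$ and $\widehat\rho$ is supported in $[-1,1]$. The normalized convolution of $(1+\tau^2)^{-2}$ with $(\sin(\tau/4)/\tau)^4$ has these properties.

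Let $\tau_0,\tau_1,\dots$ be independent random variables with density $\rho$. For $k\ge0$, put $\rho_k(\tau):=2^k\rho(2^k\tau)$ and let $\mu_k$ be the law of $\sum_{j\ge k}2^{-j}\tau_j$. Then $\mu_k$ is symmetric, and
$$
\mu_k=\rho_k*\mu_{k+1},\qquad \int\tau^2\,\mathrm d\mu_k(\tau)\le C4^{-k},\qquad\operatorname{supp}\widehat\mu_k\subset[-2^k,2^k].
$$

For a probability measure $\mu$ and a bounded continuous function $w$ from $\mathbb R$ to a Hilbert space, the local variance is
$$
(\operatorname{Var}_\mu w)(t):=(\mu*\|w\|^2)(t)-\|(\mu*w)(t)\|^2
=\frac12\iint\|w(t-\sigma)-w(t-\tau)\|^2\,\mathrm d\mu(\sigma)\,\mathrm d\mu(\tau).
$$
Define
$$
\begin{aligned}
V_0w&:=\mu_0*\|w\|^2,& V_kw&:=\operatorname{Var}_{\mu_k}w\quad(k\ge1),\\
Q_0w&:=\rho_0*\|w\|^2,& Q_kw&:=\operatorname{Var}_{\rho_k}w\quad(k\ge1),
\end{aligned}
$$
and $W_kw:=Q_k(\mu_{k+1}*w)$. Expanding the definitions gives the law of total variance
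$$
V_kw=\rho_k*V_{k+1}w+W_kw\qquad(k\ge0). \tag{3.1}
$$
In particular, $0\le W_kw\le V_kw$. The next lemma is a local Bernstein inequality.

**Lemma 3.1.** *There is $K>0$ such that, for every bounded continuous $w$ and every $k\ge0$, the function $\bar w:=\mu_{k+1}*w$ is continuously differentiable and $Q_k\bar w'\le K^24^kQ_k\bar w$.*

*Proof.* Since $\rho(\tau+a)\le C(1+|a|)^4\rho(\tau)$, we have
$$
(Q_k\bar w)(t-2^{-k}a)\le C(1+|a|)^8(Q_k\bar w)(t).
$$
Take a Schwartz function $\psi$ with $\widehat\psi=1$ on $[-2,2]$. The support property of $\widehat\mu_{k+1}$ gives $\bar w=2^k\psi(2^k\cdot)*\bar w$, and hence
$$
\bar w'(t)=2^k\int\psi'(a)\,\bar w(t-2^{-k}a)\,\mathrm da .
$$
Apply Minkowski's inequality to the seminorm $w\mapsto(Q_kw)(t)^{1/2}$. ∎

With $|\cdot|$ denoting Lebesgue measure, set
$$
t_k:=1+\big|\{t\ge0:r(t)>2^{-k}/(4K)\}\big| .
$$
Then $r(t_k)\le2^{-k}/(4K)$. Interchanging summation and integration gives
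$$
\sum_{k\ge0}4^{-k}\min\{t_k,1+t\}\le C\Big(1+\int_0^tr(s)^2\,\mathrm ds\Big)\qquad(0<t\le\infty). \tag{3.2}
$$

**Proposition 3.2.** *Let $(z,v,p)$ solve (2.4) on $\mathbb R$, where $p$ is bounded and continuous and $z$ is bounded and uniformly continuous. Then*
$$
\|z\|_\infty^2\le C\Big(\|p\|_\infty^2+\sum_{k\ge0}P_k\Big),\qquad
P_k:=\sup_{t\in\mathbb R}\int_t^{t+t_k}(V_kp)(s)\,\mathrm ds .
$$

*Proof.* For $S>0$, define the average
$$
(\mathcal E_SF)(t):=\frac1S\int_0^\infty e^{-s/S}F(t-s)\,\mathrm ds .
$$

*Step 1: one time scale.* Let $\bar z:=\mu_{k+1}*z$ and $\bar v:=\mu_{k+1}*v$. The function $\bar z$ is a continuously differentiable mild solution of $\bar z'=A\bar z+H\bar v$, hence a classical solution. Therefore
$$
\bar z(t)=T(t_k)A^{-1}\big(\bar z'(t-t_k)-H\bar v(t-t_k)\big)+\int_0^{t_k}T(s)H\bar v(t-s)\,\mathrm ds .
$$
The same formula holds for differences of translates. Lemma 3.1 and (2.2) yield
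$$
W_kz(t)\le\tfrac3{16}W_kz(t-t_k)+CW_kv(t-t_k)+3\int_0^{t_k}W_kv(t-s)\,\mathrm ds .
$$
If $F\ge0$ and $0\le a\le S$, then $\mathcal E_S[F(\cdot-a)]\le e\,\mathcal E_SF$. Apply $\mathcal E_S$ and absorb the first term, using $3e/16<1$. Since $t_k\ge1$, there is $C_0$, independent of $k$ and $S$, such that
$$
\mathcal E_SW_kz\le C_0t_k\,\mathcal E_SV_kv\qquad\forall S\ge t_k. \tag{3.3}
$$

*Step 2: passage to the next scale.* Apply Lemma 2.4 to two translates of the solution if $k\ge1$, and to a translate and the zero solution if $k=0$. Integration over the translations gives
$$
\frac{\mathrm d}{\mathrm dt}V_kz\le-cV_kv+c^{-1}V_kp .
$$
Integrate this over $[t-s,t]$ and average with respect to $S^{-1}e^{-s/S}\,\mathrm ds$. By (3.1),
$$
V_kz\le\mathcal E_S(\rho_k*V_{k+1}z)+\mathcal E_SW_kz-cS\,\mathcal E_SV_kv+c^{-1}S\,\mathcal E_SV_kp .
$$
Choose $S:=\max\{1,C_0/c\}\,t_k$. By (3.3), the sum of the two middle terms is nonpositive. Splitting $\mathbb R_+$ into intervals of length $t_k$ shows that $S\mathcal E_SV_kp\le CP_k$. Thus
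$$
\|V_kz\|_\infty\le\|V_{k+1}z\|_\infty+CP_k .
$$

*Step 3: summation.* Since $z$ is bounded and uniformly continuous, $\|V_kz\|_\infty\to0$. Hence $\|V_0z\|_\infty\le C\sum_kP_k$. Lemma 2.4 also gives
$$
\|z(t)\|^2\le\|z(t-\tau)\|^2+c^{-1}\tau\|p\|_\infty^2\qquad(\tau\ge0).
$$
Integrating over $\tau\ge0$ with respect to the symmetric measure $\mu_0$, we obtain $\|z(t)\|^2\le2V_0z(t)+C\|p\|_\infty^2$. ∎

### 3.2 Time regularity of the linear response

**Lemma 3.3.** *Suppose that $r(t)=O(t^{-1/\alpha})$ and that (1.1) holds with $\beta>\alpha$. Fix $0<\epsilon<\min\{1,\beta-\alpha\}$ and put $\gamma:=\min\{1,\alpha/2+\epsilon\}$. For $u\in L^\infty(\mathbb R,U)$, let*
$$
x_u(t):=\int_0^\infty T(s)Bu(t-s)\,\mathrm ds,\qquad p:=H^*x_u .
$$
*Then $\|x_u\|_\infty\le C\|u\|_\infty$. Moreover, for every bounded interval $J$ and every $\tau>0$,*
$$
\int_J\|p(t+\tau)-p(t)\|^2\,\mathrm dt\le C\big(|J|\tau^{2\gamma}+\tau^{2\epsilon}\big)\|u\|_\infty^2 . \tag{3.4}
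$$

*Proof.* The operator $(-A)^\beta B$ is bounded by the closed graph theorem. Replacing $u$ by $(-A)^\beta Bu$, we may assume that $U=X$ and $B=(-A)^{-\beta}$. Theorem 2.1 gives the bound on $x_u$, and hence (3.4) for $\tau\ge1$.

Let $\tau<1$. Put $G:=(T(\tau)-I)B$ and $\zeta:=(T(\tau)-I)x_u$. Then $\dot\zeta=A\zeta+Gu$ and
$$
\|x_u(t+\tau)-x_u(t)-\zeta(t)\|\le C\tau\|u\|_\infty .
$$
It therefore suffices to estimate $H^*\zeta$. The moment inequality gives $\|(T(\tau)-I)(-A)^{-\sigma}\|\le C\tau^\sigma$ for $0<\sigma\le1$. Consequently,
$$
\|T(t)G\|\le C\tau^\sigma(1+t)^{-(\beta-\sigma)/\alpha}\qquad\text{for }\sigma\in\{\epsilon,\gamma\}.
$$
The choice $\sigma=\epsilon$ yields $\|\zeta\|_\infty\le C\tau^\epsilon\|u\|_\infty$.

Next take $\sigma=\gamma$, and note that $(\beta-\gamma)/\alpha>1/2$. The Cauchy–Schwarz inequality on dyadic intervals and (2.2) give
$$
\int_0^\infty\|H^*T(t)G\xi\|\,\mathrm dt\le\Big(\|G\|+\sum_{j\ge0}2^{j/2}\|T(2^j)G\|\Big)\|\xi\|\le C\tau^\gamma\|\xi\| .
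$$
By Plancherel's theorem, convolution with $H^*T(\cdot)G$ has norm at most $C\tau^\gamma$ on $L^2$. Variation of constants from the left endpoint of $J$, together with (2.2), now gives
$$
\|H^*\zeta\|_{L^2(J)}\le\|\zeta\|_\infty+C\tau^\gamma|J|^{1/2}\|u\|_\infty .\qquad∎
$$

### 3.3 A sufficient condition for polynomial input-to-state stability

**Theorem 3.4.** *Suppose that either $r(t)=O(t^{-1/\alpha})$ with $0<\alpha<2$, or $r\in L^2(\mathbb R_+)$ and $\alpha=2$. Let (1.1) hold with $\beta>\alpha$. Then $\Sigma_g$ is polynomially ISS with parameter $\alpha$ for every $g\in\mathcal G$. More precisely, for all $u\in L^\infty(\mathbb R_+,U)$ and $t\ge0$,*
$$
\|\phi(t,x_0,u)\|\le\|x_0\|+C\|u\|_\infty\qquad\forall x_0\in X, \tag{3.5}
$$
$$
\|\phi(t,x_0,u)\|\le\frac{C\|x_0\|_A}{(1+t)^{1/\alpha}}+C\|u\|_\infty\qquad\forall x_0\in D(A). \tag{3.6}
$$

*Proof.* Since $r$ is nonincreasing, $r(t)=O(t^{-1/\alpha})$ in both cases. Take $\epsilon$ and $\gamma$ as in Lemma 3.3, and note that $2\gamma\ge\alpha$. Extend $u$ by zero to negative times.

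*Step 1: proof of (3.5).* By (2.5), we may take $x_0=0$. By causality, we may assume that $u$ has compact support. Extend $x:=\phi(\cdot,0,u)$ by zero to negative times. After the input has vanished, (2.5) shows that $\|x(t)\|$ and $\|x(t+\tau)-x(t)\|$ are nonincreasing in $t$. Thus $x$ is bounded and uniformly continuous, and so is $x_u$.

Proposition 3.2 therefore applies to $z=x-x_u$. Lemma 3.3 and the second moment bound for $\mu_k$ give
$$
P_k\le C\big(t_k4^{-k\gamma}+4^{-k\epsilon}\big)\|u\|_\infty^2 .
$$
If $\alpha<2$, this is summable because $t_k\le C2^{k\alpha}$ and $2\gamma>\alpha$. If $\alpha=2$, then $\gamma=1$ and it is summable by (3.2). This proves (3.5).

*Step 2: proof of (3.6).* Let $x_0\in D(A)$. Put $z_1:=\phi(\cdot,x_0,u)-x_u$ and $z_2:=\phi(\cdot,0,u)-x_u$, and let $v_1,v_2$ be as in (2.4). The difference $w:=z_1-z_2$ solves $\dot w=Aw+Hq$, where $q:=v_1-v_2$ satisfies $\|q\|_\infty\le C\|x_0\|$. Define
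$$
h:=(1+t)^{-1/\alpha},\qquad N(t):=h\|x_0\|_A+\|u\|_\infty .
$$
By Step 1, it is enough to prove $\|w(t)\|\le CN(t)$.

Variation of constants and (3.5) give $\|z_j(\tau)-z_j(0)\|\le C\tau(\|x_0\|_A+\|u\|_\infty)$. Apply Lemma 2.4 to $z_j$ and $z_j(\cdot+\tau)$ on $[0,t]$. By (3.4) and $th^{2\gamma}\le1$,
$$
\|z_j(t+\tau)-z_j(t)\|\le CN(t)\qquad(0\le\tau\le h).
$$
The mean $\bar w:=h^{-1}\int_t^{t+h}w$ belongs to $D(A)$, and $hA\bar w=w(t+h)-w(t)-H\int_t^{t+h}q$. Hence
$$
\|w(t)-\bar w\|+h\|A\bar w\|\le CN(t).
$$
For $\delta>0$ and $S:=\delta(1+t)$, it follows that
$$
\|T(S)w(t)\|\le C\big(1+r(S)/h\big)N(t)\le C_\delta N(t).
$$

On the other hand, (2.2) and Lemma 2.4 yield
$$
\|w(t+S)\|^2\le2\|T(S)w(t)\|^2+\frac2c\big(\|w(t)\|^2-\|w(t+S)\|^2\big).
$$
With $\theta:=2/(2+c)<1$, we obtain
$$
\|w(t+S)\|^2\le\theta\|w(t)\|^2+C_\delta N(t)^2 .
$$
Choose $\delta$ so that $\theta(1+\delta)^{2/\alpha}<1$. Since $N(t)\le(1+\delta)^{1/\alpha}N(t+S)$ and $\|w(0)\|\le N(0)$, induction gives $\|w(t)\|\le CN(t)$ at the times $t=(1+\delta)^n-1$. The estimate extends to all $t\ge0$ because $\|w\|$ is nonincreasing. ∎

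The theorem also covers real systems, by complexifying the spaces and setting $g(y_1+iy_2):=g(y_1)+ig(y_2)$.

**Example 3.5.** Let $\Omega=(0,1)^2$ and $\Omega_0=(0,a)\times(0,1)$ with $0<a<1$. Consider
$$
w_{tt}-\Delta w+\mathbf 1_{\Omega_0}\,g_0(w_t)=u\quad\text{in }\Omega,\qquad w=0\quad\text{on }\partial\Omega ,
$$
where $g_0:\mathbb R\to\mathbb R$ vanishes at zero and has difference quotients in $[\ell,L]$.

Take $X=W_0^{1,2}(\Omega)\times L^2(\Omega)$, $Y=L^2(\Omega_0)$, $Hy=(0,\mathbf 1_{\Omega_0}y)$, and $Bb=(0,b)$. The linear semigroup is not exponentially stable, but $r(t)=O(t^{-2/3})$ by [16]. Let $U$ consist of the functions in $W^{2,2}(\Omega)\cap W^{1,2}_0(\Omega)$ that vanish on $\{a\}\times(0,1)$. Then $ABb=(b,-\mathbf 1_{\Omega_0}b)\in D(A)$, so (1.1) holds with $\beta=2$. By Theorem 3.4, the nonlinear wave equation is polynomially ISS with parameter $3/2$.

## 4 Characterization of semi-uniform input-to-state stability

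In this section, $A_0$ is skew-adjoint. Then $\frac{\mathrm d}{\mathrm dt}\|T(t)\xi\|^2=-2\|H^*T(t)\xi\|^2$. The same holds for the adjoint semigroup, which is also semi-uniformly stable. Strong stability and Plancherel's theorem give
$$
\int_{\mathbb R}\|H^*R(is)\xi\|^2\,\mathrm ds=\int_{\mathbb R}\|H^*R(is)^*\xi\|^2\,\mathrm ds=\pi\|\xi\|^2\qquad\forall\xi\in X. \tag{4.1}
$$

### 4.1 Frequencies at which energy is stored

We first show that a large resolvent norm forces the second inequality in (2.2) to be attained, up to a constant, by a long harmonic signal.

**Lemma 4.1.** *There is an absolute constant $c_1\in(0,1)$ with the following property. If $s_0\in\mathbb R$ and $m_0:=\|R(is_0)\|\ge1$, then there are $s\in\mathbb R$, $S>0$, and a unit vector $\eta\in Y$ such that*
$$
|s-s_0|\le4,\qquad\|R(is)H\|^2\ge\frac{m_0}4,\qquad c_1m_0\le S\le\frac{M(|s_0|+4)}{c_1},
$$
$$
\Big\|\int_0^Se^{-ist}T(t)H\eta\,\mathrm dt\Big\|\ge c_1\sqrt S. \tag{4.2}
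$$

*Proof.* Put $d:=2/m_0$ and $N:=\max_{|s-s_0|\le d}\|R(is)H\|^2$. Apply (4.1) to $\xi=R(is_0)^*\zeta$ with $\|\zeta\|=1$. For $|s-s_0|>d$, the resolvent identity gives
$$
\|H^*R(is)^*\xi\|^2\le\frac{2\|H^*R(is)^*\zeta\|^2+2N}{(s-s_0)^2}.
$$
Hence $\pi\|\xi\|^2\le2dNm_0^2+2\pi/d^2+4N/d$. Taking the supremum over $\zeta$, we obtain $N\ge\pi m_0/12\ge m_0/4$.

Repeating this argument produces points $s_j$ such that, with $m_j:=\|R(is_j)\|$,
$$
|s_{j+1}-s_j|\le2/m_j,\qquad\|R(is_{j+1})H\|^2\ge m_j/4 .
$$
Stop at the first $j$ with $m_{j+1}\le2m_j$. Until then the numbers $m_j$ at least double, so all the points lie within distance $4$ of $s_0$. The process stops because the resolvent is bounded on compact subsets of $i\mathbb R$.

Put $s:=s_{j+1}$, $m:=m_j$, and $\lambda:=1/(2m)$. Then $m_0\le m\le M(|s_0|+4)$. Since $\lambda\|R(is)\|\le1$, the resolvent identity gives
$$
\|R(\lambda+is)H\|\ge\tfrac12\|R(is)H\|\ge\sqrt m/4 .
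$$
Let $F(S):=\int_0^Se^{-ist}T(t)H\,\mathrm dt$, defined strongly. Then $\|F(S)\|\le\sqrt S$ by (2.2), and
$$
R(\lambda+is)H=\lambda\int_0^\infty e^{-\lambda S}F(S)\,\mathrm dS .
$$
If $\|F(S)\|\le c_1\sqrt S$ for all $S\in[c_1m,m/c_1]$, then the substitution $S=m\sigma$ gives
$$
\frac14\le\frac12\int_0^\infty e^{-\sigma/2}\sqrt\sigma\,\big(c_1+\mathbf 1_{\{\sigma\notin[c_1,1/c_1]\}}\big)\,\mathrm d\sigma .
$$
This is false for a sufficiently small absolute constant $c_1$. ∎

### 4.2 Construction of a destabilizing damping law

**Theorem 4.2.** *Let $A_0$ be skew-adjoint, let $B\ne0$, and suppose that $\int_1^\infty M(s)s^{-3}\,\mathrm ds=\infty$. For every $\varepsilon>0$, there are $g\in\mathcal G$ and $u\in L^\infty(\mathbb R_+,U)$ with the following properties:*

1. *$g$ is the gradient of a convex $C^2$ function, $g=I$ near zero and outside a bounded set, and $g-I$ has Lipschitz constant at most $\varepsilon$.*
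2. *$\|u\|_\infty\le\varepsilon$, and $\sup_{t\ge0}\|\phi(t,x_0,u)\|=\infty$ for every $x_0\in X$.*

*Proof.* *Step 1: frequencies.* Put $m_k:=\max_{2^k\le|s|\le2^{k+1}}\|R(is)\|$. Since $M(2^{k+1})\le M(1)+\sum_{j=0}^km_j$, we have $\sum_k4^{-k}m_k=\infty$. Let $\mathcal I:=\{k\ge k_0:m_k\ge1\}$, where $k_0$ is large.

For $k\in\mathcal I$, Lemma 4.1 provides $s_k,S_k,\eta_k$ satisfying (4.2), with $|s_k|\asymp2^k$ and $S_k\ge c_1m_k$. Choose a nonincreasing sequence $\delta_k\in(0,1]$ tending to zero such that
$$
\sum_{k\in\mathcal I}\delta_k^24^{-k}S_k=\infty . \tag{4.3}
$$

By (4.1), there are $u_0\in U$, a unit vector $\eta_0\in Y$, and $\omega\ne0$ such that the smooth function $a(s):=\langle H^*R(is)Bu_0,\eta_0\rangle$ does not vanish at $\omega$. Let $n_k$ be an integer nearest to $s_k/\omega$, and put $\omega_k:=s_k/n_k$. If $k_0$ is large, then
$$
2\le|n_k|\asymp2^k,\qquad|\omega_k-\omega|\le C2^{-k},\qquad|a(\omega_k)|\ge|a(\omega)|/2 .
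$$
Define
$$
u_k:=\frac{1+2^{-k}}{a(\omega_k)}\,u_0,\qquad\xi_k:=R(i\omega_k)Bu_k,\qquad y_k:=H^*\xi_k .
$$
These sequences are bounded, and
$$
\langle y_k,\eta_0\rangle=1+2^{-k},\qquad\|\xi_k-\xi_j\|\le C(2^{-k}+2^{-j}). \tag{4.4}
$$

*Step 2: the damping law.* When $\langle y,\eta_0\rangle\ne0$, let $\theta=\theta(y)$ be its argument. Take a real function $\chi\in C_c^\infty((-1/16,1/16))$ equal to $1$ near zero, and set
$$
\Phi_k(y):=2^{-k}\chi\big(4^k\|y-e^{i\theta}y_k\|^2\big)\operatorname{Re}\Big\langle y-\frac{n_k}{n_k-1}e^{i\theta}y_k,\ e^{in_k\theta}\eta_k\Big\rangle .
$$
Put $\Phi_k(y):=0$ if $\langle y,\eta_0\rangle=0$. On the support of $\Phi_k$,
$$
1+\tfrac34\,2^{-k}\le|\langle y,\eta_0\rangle|\le1+\tfrac54\,2^{-k}.
$$
The supports are therefore disjoint, and they lie in a bounded set away from zero.

On the support of $\Phi_k$, the first two derivatives of $\theta$ are bounded, and the first entry of the inner product has norm at most $C2^{-k}$. The product rule gives
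$$
\|D^j\Phi_k\|\le C2^{(j-2)k}\qquad(j=0,1,2).
$$
Derivatives and gradients refer to the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

The factor $n_k/(n_k-1)$ makes the partial derivative of the inner product with respect to $\theta$ vanish at $y=e^{i\theta}y_k$. Hence
$$
\nabla\Phi_k(e^{i\theta}y_k)=2^{-k}e^{in_k\theta}\eta_k\qquad\forall\theta\in\mathbb R. \tag{4.5}
$$

Define $f:=\varepsilon_1\sum_{k\in\mathcal I}\delta_k\nabla\Phi_k$ and $g:=I-f$. Since the supports are disjoint and $\delta_k\to0$, the series $\sum\delta_k\Phi_k$ converges uniformly together with its first two derivatives. Choose $\varepsilon_1>0$ so that the Lipschitz constant $\nu$ of $f$ is at most $\min\{\varepsilon,c_1/8\}$. Then $g\in\mathcal G$, and property 1 holds.

*Step 3: separated time scales.* Let $\Lambda:=4/c_1^2$. Partition $\mathcal I$ into the classes $\{k:\Lambda^j\le S_k<\Lambda^{j+1}\}$, $j\in\mathbb Z$. In each nonempty class, the term of (4.3) with the least index is at least $3/(4\Lambda)$ times the sum over the class. Retain these least indices, for a parity of $j$ for which their sum still diverges. We obtain distinct indices $k(1),k(2),\dots$ such that the numbers $\sigma_j:=S_{k(j)}$ satisfy $\sigma_{j+1}\ge\Lambda\sigma_j$ and
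$$
\Gamma_N^2:=\varepsilon_1^2\sum_{j=1}^N\delta_{k(j)}^24^{-k(j)}\sigma_j\to\infty\qquad\text{as }N\to\infty .
$$

*Step 4: the input.* Fix $N$ and work on the time interval $[-\sigma_N,0]$. Put $\sigma_0:=0$ and $J_j:=(-\sigma_j,-\sigma_{j-1}]$. Let $\vartheta_0$ be a continuous real function with slope $\omega_{k(j)}$ on $J_j$. For numbers $\iota_j\in\{0,1\}$ to be chosen, define on $J_j$, with $k=k(j)$,
$$
\vartheta:=\vartheta_0+\iota_j\pi/n_k,\qquad u:=e^{i\vartheta}u_k,\qquad\bar x:=e^{i\vartheta}\xi_k .
$$
The constants below are independent of $N$ and of the $\iota_j$. In particular, $\|u\|_\infty\le C$.

On each $J_j$, the function $\bar x$ solves $\bar x'=A\bar x+Bu$. By (4.4), the norms of its initial value and of its jumps have sum at most $C$. Let $x_u$ be the solution of this linear equation with $x_u(-\sigma_N)=0$. Then $x_u-\bar x$ is a sum of semigroup orbits, one for the initial value and one for each jump. By (2.2),
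$$
\|x_u\|_\infty\le C,\qquad\|H^*(x_u-\bar x)\|_2\le C. \tag{4.6}
$$

By (4.5), $\bar v:=f(H^*\bar x)$ equals $\varepsilon_1\delta_k2^{-k}e^{in_k\vartheta}\eta_k$ on $J_j$. Thus $\|\bar v\|_2\le\Gamma_N$ and
$$
\int_{-\sigma_N}^0T(-t)H\bar v(t)\,\mathrm dt=\sum_{j=1}^N(-1)^{\iota_j}\zeta_j ,
$$
where the vectors $\zeta_j$ do not depend on the $\iota_j$. Since $n_k\omega_k=s_k$, the estimates (4.2) and (2.2) give
$$
\begin{aligned}
\|\zeta_j\|&=\varepsilon_1\delta_k2^{-k}\Big\|\int_{\sigma_{j-1}}^{\sigma_j}e^{-is_kt}T(t)H\eta_k\,\mathrm dt\Big\|\\
&\ge\varepsilon_1\delta_k2^{-k}\big(c_1\sqrt{\sigma_j}-\sqrt{\sigma_{j-1}}\big)
\ge\frac{c_1}2\varepsilon_1\delta_k2^{-k}\sqrt{\sigma_j}.
\end{aligned}
$$
By the parallelogram law, the $\iota_j$ can be chosen so that $\|\sum_j(-1)^{\iota_j}\zeta_j\|\ge c_1\Gamma_N/2$.

*Step 5: the nonlinear solution.* Let $x=x_u+z$ solve $\Sigma_g$ with $x(-\sigma_N)=0$, and put $v:=f(H^*x)$. By (2.1), $\|H^*z\|_2\le\|v\|_2$. Together with (4.6), this gives
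$$
\|v-\bar v\|_2\le\nu\big(C+\|v\|_2\big)\le\nu\big(C+\Gamma_N+\|v-\bar v\|_2\big).
$$
Hence $\|v-\bar v\|_2\le C+c_1\Gamma_N/4$. Using (2.2) and (4.6) again, we conclude that
$$
\|x(0)\|\ge\frac{c_1}4\Gamma_N-C . \tag{4.7}
$$

Thus inputs with $\|u\|_\infty\le C$ steer the origin to states of arbitrarily large norm. By (2.5), they do the same from every initial state. Concatenating such inputs gives one bounded input for which the solution starting at zero is unbounded. By (2.5), all solutions with this input are unbounded.

Finally, replace $g$ by $\lambda g(\cdot/\lambda)$ and $u$ by $\lambda u$ with small $\lambda>0$. This preserves property 1 and yields property 2. ∎

### 4.3 The necessary and sufficient condition

**Theorem 4.3.** *Let $A_0$ be skew-adjoint, and let $A=A_0-HH^*$ generate a semi-uniformly stable semigroup. Suppose that $B\ne0$ satisfies (1.1) for some $\beta>2$. Then the following statements are equivalent:*

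1. *$\Sigma_g$ is semi-uniformly ISS for every $g\in\mathcal G$.*
2. *For every $g\in\mathcal G$ and every $u\in L^\infty(\mathbb R_+,U)$, all solutions of $\Sigma_g$ are bounded.*
3. *$\displaystyle\int_1^\infty M(s)s^{-3}\,\mathrm ds<\infty$.*
4. *$\displaystyle\int_0^\infty\|T(t)A^{-1}\|^2\,\mathrm dt<\infty$.*

*Proof.* The implication 1 ⇒ 2 is immediate. The implications 2 ⇒ 3, 3 ⇒ 4, and 4 ⇒ 1 follow from Theorem 4.2, Lemma 2.2, and Theorem 3.4, respectively. ∎

The same arguments determine the worst growth of the energy at and above the threshold.

**Corollary 4.4.** *Let $A_0$ be skew-adjoint, and suppose that $M(s)\asymp s^\alpha$ for $s\ge1$, where $\alpha\ge2$. Let $B\ne0$ satisfy (1.1) with $\beta>\alpha+1$. For every $g\in\mathcal G$ and all $t\ge2$,*
$$
\sup_{\|u\|_\infty\le1}\|\phi(t,0,u)\|^2\le C\begin{cases}\log t,&\alpha=2,\\ t^{1-2/\alpha},&\alpha>2.\end{cases}
$$
*For some $g\in\mathcal G$, the reverse inequality holds for all large $t$, with another positive constant.*

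*Proof.* By Theorem 2.1, $r(t)=O(t^{-1/\alpha})$, and both $x_u$ and $Ax_u$ are bounded by $C$. Hence $p=H^*x_u$ is bounded and Lipschitz, uniformly in $u$.

Modify $p$ after time $t$ so that it goes linearly to zero on $[t,t+1]$ and then stays zero. The corresponding solution $z$ of (2.4) is unchanged up to time $t$. It is bounded and uniformly continuous, as in the proof of Theorem 3.4. Since $\|p'\|_\infty\le C$ and $\|p'\|_2^2\le C(1+t)$, we have $P_k\le C4^{-k}\min\{t_k,1+t\}$. Proposition 3.2 and (3.2) give the upper bound.

For the lower bound, take $\delta_k=1$ in the proof of Theorem 4.2. The law $g$ still belongs to $\mathcal G$, and (4.7) remains valid. Since $M(s)\asymp s^\alpha$, there is a sequence of indices with bounded gaps along which $m_k\asymp2^{k\alpha}$. Along it, $S_k\asymp2^{k\alpha}$ by Lemma 4.1. We may therefore choose $k(j)$ increasing, with bounded gaps and $\sigma_{j+1}\ge\Lambda\sigma_j$.

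Let $N$ be the largest integer with $\sigma_N\le t$. Then $\Gamma_N^2\asymp\sum_{j\le N}2^{(\alpha-2)k(j)}$ has the stated order. Precede the input by zero input so that the total duration is $t$, and rescale $g$ and $u$ by a fixed factor so that $\|u\|_\infty\le1$. ∎

## 5 Periodic inputs and resonance

For periodic inputs, the summability of $4^{-k}M(2^k)$ is replaced by its boundedness. We use the theorem of Browder and Petryshyn [5]: a nonexpansive map of a Hilbert space into itself has a fixed point if it has a bounded orbit. By (2.5), this leaves two possibilities for a $P$-periodic input. Either there is a $P$-periodic solution and all solutions are bounded, or all solutions are unbounded.

**Theorem 5.1.**

1. *Suppose that $M(s)=O(s^2)$ and that (1.1) holds with $\beta>2$. For every $g\in\mathcal G$ and every $P$-periodic $u\in L^\infty(\mathbb R,U)$, the system $\Sigma_g$ has a unique $P$-periodic solution, and every solution converges to it.*
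2. *Suppose that $A_0$ is skew-adjoint, $B\ne0$, and $M(s)\ne O(s^2)$. Then there is $u_0\in U$ such that, for each $\omega$ in a residual subset of $(0,\infty)$, some $g\in\mathcal G$ makes all solutions of $\Sigma_g$ with input $e^{i\omega t}u_0$ unbounded.*

*Proof.* 1. The difference $w$ of two solutions satisfies $\dot w=Aw+Hq$ with $q\in L^2(\mathbb R_+,Y)$, by Lemma 2.4. Strong stability and (2.2) imply $w(t)\to0$. It remains to find one bounded solution. In this part, constants may depend on $u$ and $P$.

Let $x_u$ be the periodic linear response from Lemma 3.3. We use that lemma with $\alpha=2$ and $\gamma=1$. Dividing (3.4) by $|J|$ and letting $|J|\to\infty$ gives
$$
\|p(\cdot+\tau)-p\|_{L^2(0,P)}\le C\tau .
$$

For $\lambda>0$, replace $A_0$ by $A_0-\lambda I$ in (2.4), keeping $p$ fixed. The period map is then a strict contraction, so there is a periodic solution $(z_\lambda,v_\lambda)$. Lemma 2.4 holds with the same $c$. Integrating it over a period gives, in the norm of $L^2(0,P)$,
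$$
\|v_\lambda\|\le c^{-1}\|p\|,\qquad\|v_\lambda(\cdot+\tau)-v_\lambda\|\le C\tau .
$$
Hence the Fourier coefficients satisfy $\sum_n(1+n^2)\|\widehat v_\lambda(n)\|^2\le C$, uniformly in $\lambda$.

We have $\widehat z_\lambda(n)=R(\lambda+2\pi in/P)H\widehat v_\lambda(n)$. By (2.3) and the resolvent identity,
$$
\|R(\lambda+is)H\|^2\le\|R(\lambda+is)\|\le2\|R(is)\|\le C(1+s^2).
$$
Thus $z_\lambda$ is bounded in $L^2(0,P;X)$ uniformly in $\lambda$. Lemma 2.4 and periodicity then give $\|z_\lambda\|_\infty\le C$.

By nonexpansiveness, the solution of the modified equation starting at zero is bounded by $2C$. As $\lambda\to0$, it converges locally uniformly to a solution $z$ of (2.4). Then $x_u+z$ is a bounded solution of $\Sigma_g$.

2. By Lemma 4.1, $\|R(is)H\|/|s|$ is unbounded as $|s|\to\infty$. For $j\ge2$, consider the open set
$$
\Omega_j:=\{\omega>0:\ \|R(in\omega)H\|>4^j|n|\text{ for some }n\in\mathbb Z\text{ with }|n|\ge j\}.
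$$
It is dense, because the integer multiples of any interval cover all real numbers of large modulus.

Choose $u_0$ with $Bu_0\ne0$. By (4.1) and analyticity, $y_0:=H^*R(i\omega)Bu_0$ vanishes only for a discrete set of $\omega$. Fix $\omega\in\bigcap_j\Omega_j$ outside this set. There are distinct integers $n_j$ with $|n_j|\ge2$ and unit vectors $\eta_j$ such that $\|R(in_j\omega)H\eta_j\|>4^j|n_j|$ for all $j\ge1$.

Put $G_n:=H^*R(in\omega)H$, so that $\|G_n\|\le1$. For $0<\varepsilon<\|y_0\|/2$, define
$$
v(\theta):=\varepsilon\sum_{j\ge1}\frac{e^{in_j\theta}}{2^jn_j}\eta_j,\qquad
y(\theta):=e^{i\theta}y_0+\varepsilon\sum_{j\ge1}\frac{e^{in_j\theta}}{2^jn_j}G_{n_j}\eta_j .
$$
Since $|e^{in\theta}-e^{in\theta'}|\le|n||e^{i\theta}-e^{i\theta'}|$, the assignment $y(\theta)\mapsto v(\theta)$, $0\mapsto0$ is well defined and has Lipschitz constant at most $\varepsilon/(\|y_0\|-\varepsilon)<1$. Kirszbraun's theorem extends it to a map $f:Y\to Y$ with the same constant. Let $g:=I-f\in\mathcal G$.

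Suppose that $\Sigma_g$ has a $2\pi/\omega$-periodic solution $x$ with input $e^{i\omega t}u_0$. Then $\tilde y:=H^*x$ satisfies
$$
\tilde y(t)=e^{i\omega t}y_0+\sum_{n\in\mathbb Z}e^{in\omega t}G_n\widehat{f(\tilde y)}(n).
$$
The right-hand side is a strict contraction on the periodic $L^2$-space, so $\tilde y(t)=y(\omega t)$. Consequently,
$$
\|\widehat x(n_j)\|=\frac{\varepsilon\|R(in_j\omega)H\eta_j\|}{2^j|n_j|}\ge\varepsilon2^j\qquad\forall j\ge1,
$$
which is impossible. Hence all solutions are unbounded. ∎

In the setting of Theorem 4.3, resonance under periodic inputs is therefore absent for all $g\in\mathcal G$ exactly when $M(s)=O(s^2)$. This resolvent bound holds for the damped wave equation on a square with any nonempty open damping region [1]. If $M(s)\asymp s^2$, periodic inputs never cause resonance, while suitable damping laws and nonperiodic inputs produce unbounded energy.

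We end with a real equation in which both the damping law and the input are explicit.

**Example 5.2.** Consider the string
$$
w_{tt}-w_{\zeta\zeta}+h(\zeta)\,g_0\Big(\int_0^\pi h\,w_t\,\mathrm d\zeta\Big)=b(\zeta)\cos t,\qquad w(0,t)=w(\pi,t)=0,
$$
where $h(\zeta):=\zeta(\pi^2-\zeta^2)$ and $b\in L^2(0,\pi)$ is real. Denote coefficients in the orthonormal sine basis by $h_n$, $b_n$, and $w_n$. Then $|h_n|\asymp n^{-3}$.

For $g_0(y)=y$, the semigroup is polynomially stable with parameter $6$; see [6, Corollary 6.3] and [14, Section 3.1]. All solutions of the forced linear equation are bounded, since $\pm i\in\varrho(A)$.

Now add a saturating damper:
$$
g_0(y):=y+\varepsilon\max\{-1,\min\{1,y\}\},\qquad\varepsilon>0 .
$$
We claim that if $a:=b_1/h_1$ satisfies $|a|>1+\varepsilon$, then every solution has unbounded energy.

Otherwise there is a real $2\pi$-periodic solution. With $y:=\sum_nh_n\dot w_n$, it satisfies
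$$
\ddot w_n+n^2w_n+h_ng_0(y)=b_n\cos t\qquad(n\ge1).
$$
Taking the $n$th Fourier coefficient in time of the $n$th equation shows that $g_0(y(t))=a_0+a\cos t$ for some constant $a_0$. The function $y$ has mean zero, and $g_0^{-1}$ is odd and strictly increasing. Hence $a_0=0$ and $y(t)=g_0^{-1}(a\cos t)$. In particular, $\dot y$ jumps at the times when $|a\cos t|=1+\varepsilon$.

On the other hand, for $k\ge2$ and $n\ne k$, the equations give $\widehat w_n(k)=0$. Therefore $\widehat y(k)=h_k\widehat{\dot w_k}(k)$, and
$$
\sum_{k\ge2}k^6|\widehat y(k)|^2\le C\int_0^{2\pi}\|w_t(\cdot,t)\|_{L^2}^2\,\mathrm dt<\infty .
$$
This makes $\dot y$ continuous, a contradiction.

## 6 Conclusion

We have considered conservative systems with a bounded damping operator and a nonzero input operator satisfying the range condition with $\beta>2$. For these systems, square integrability of the linear decay rate is necessary and sufficient for semi-uniform ISS under all strongly monotone Lipschitz damping laws. For periodic inputs, the corresponding condition is at most quadratic growth of the resolvent. When $\alpha<2$, polynomial ISS holds with the decay rate and the range condition $\beta>\alpha$ of the linear theory.

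Two questions are not settled here. One is the extension to boundary damping. The other is whether the integral condition remains necessary for locally damped wave equations when only pointwise damping laws are allowed.
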